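# Best Heuristic Identification Is Provably Intractable for Constraint Weighting with Restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint solvers offer several variable ordering heuristics, and many methods try to recognize the best one for an instance with much less effort than solving it. We prove, without any complexity-theoretic assumption, that no deterministic method can do so in general. We consider textbook MAC search with nogood recording and Luby restarts, with a unit of at least nine conflicts, and we measure search effort in conflicts. The key result is that, under `dom/wdeg`, this solver efficiently simulates a random access machine: its constraint weights serve as registers and its nogoods as memory. For two versions of `dom/wdeg` that differ only in tie-breaking, we construct instances on which one version needs at most $T\,\mathrm{polylog}(T)$ conflicts and the other superpolynomially more. Yet every deterministic algorithm running in time $T$ names the better version on at most a fraction $1/2+o(1)$ of them. Choosing between `lex` and `dom/wdeg` is EXP-complete, and PSPACE-complete if no nogoods are recorded. With a constant cutoff of at least nine and no nogoods, it is undecidable whether `dom/wdeg` ever solves a given finite instance.

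## 1 Introduction

The Constraint Satisfaction Problem (CSP) asks for values of finitely many variables that meet a given set of constraints. It is usually solved by backtracking search with propagation, and the effort depends heavily on the *variable ordering heuristic*. Current solvers also learn while they search. The heuristic `dom/wdeg` [Boussemart *et al.*, 2004] counts the conflicts caused by each constraint, the search is restarted along a sequence of cutoffs [Luby *et al.*, 1993], and nogoods are recorded at each restart [Lecoutre *et al.*, 2007].

Since no heuristic wins everywhere, one would like to choose among them instance by instance. This can be attempted by sampling their search trees [Knuth, 1975; Lobjois and Lemaître, 1998; Kilby *et al.*, 2006], or by predicting their runtimes from features [Kotthoff, 2012]. Koriche *et al.* [2022] call the task *best heuristic identification* and treat it as a bandit problem, in which each run of Luby's sequence tests one heuristic. Their analysis concerns the limit of a proxy reward. Their experimental target is the *virtual best solver*, which always uses the heuristic that finishes first. That heuristic can be found by racing independent copies of the solver, so the basic question is the following:

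*Can the heuristic that finishes first be identified with substantially less effort than it needs to finish?*

The lower bounds that we know of leave this question open. Finding an optimal branching decision is hard [Liberatore, 2000], and so is computing the size of a branch-and-bound tree [Gläser and Pfetsch, 2021]. However, these problems lie in PSPACE, so their intractability is conditional. The bounds of Stockmeyer [1985] on tree size estimation treat the tree as a black box. The undecidability of algorithm selection [Guo, 2003] concerns arbitrary programs, rather than fixed heuristics of a fixed solver.

This paper gives a negative answer for deterministic selection, with effort measured in conflicts. The solver is the textbook one: it tries the smallest value first, never resets its weights, and never minimizes or deletes a nogood. All cutoffs are at least nine. We obtain three results.

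1. For two tie-breaking versions of `dom/wdeg`, with Luby restarts and nogoods, there are explicit instances on which every deterministic selector is asymptotically no better than a coin. This holds even if its running time is within a polylogarithmic factor of the winner's number of conflicts (Proposition 4).
2. Under Luby restarts, choosing between `lex` and `dom/wdeg` is EXP-complete with nogoods, and PSPACE-complete without them (Proposition 5). The first problem would thus remain intractable even if P were equal to NP.
3. With a constant cutoff and no nogoods, termination of `dom/wdeg` is undecidable (Proposition 6).

The instances have constraints of arity at most four. They are artificial, and they say nothing about typical benchmarks.

All three results come from one simulation, in which each run of the solver executes one step of a program. Making a practical algorithm carry out a computation is an idea that we take from work on the simplex method [Disser and Skutella, 2015; Fearnley and Savani, 2015]. Gadgets that steer a conflict-driven heuristic appear in [Vinyals, 2020]. Two further difficulties arise here. Nogoods must act as an addressable memory, although they are logically redundant. Moreover, the state of the program must survive the exponentially long runs of Luby's sequence, in which every conflict changes a weight.

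Section 2 introduces an intermediate machine model, and Section 3 shows how the solver executes it. The consequences for heuristic identification are drawn in Section 4, and Section 5 lists open problems. All proofs are in the appendix.

## 2 Sign Machines

We write $[n]$ for $\{1,\dots,n\}$, and logarithms are in base two. A *sign machine* has $m$ integer counters $d_1,\dots,d_m$, whose values are always odd. It sees only their *signs* $x\in\{0,1\}^m$, where $x_i=1$ if and only if $d_i>0$. An *instruction* $(i,+)$ or $(i,-)$ adds $2$ or $-2$ to $d_i$. The program is a Boolean circuit $\delta$ that maps the signs and an input bit $\mu$ either to `halt` or to two instructions.

The machine also has a memory, which is a set of marked addresses. For some $k\le m-2$, the first $k$ signs form the current *address*. Counter $k+1$ is the *request* counter, and counter $k+2$ is the *reply* counter. Algorithm 1 gives the semantics. A machine is *local* if it never changes its request counter, and hence never uses the memory.

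**Algorithm 1: Execution of a sign machine**

```
Input: a sequence of bits μ_1, μ_2, ...
Set every counter to −1 and leave every address unmarked
for each step t = 1, 2, ... do
    if x_{k+1} = 1 and (x_1, ..., x_k) is unmarked then
        Mark this address and add 2 to d_{k+2}
    Evaluate δ(x, μ_t) on the current signs
    if the result is halt then stop
    else execute the two instructions
```

This memory is weak, since a cell cannot be inspected without being marked. It is nevertheless enough to simulate a word RAM, that is, a random access machine with $w$-bit words and addresses and a constant number of registers.

**Proposition 1.** *There is a constant $c_0$ with the following property. Fix a word RAM program that may read a bit $\mu$. Given $w$ and the initial register contents, one can build in time $O(w^{c_0})$ a sign machine such that:*

1. *On the constant input $\mu$, if the program halts after $T\le 2^w$ steps, then the machine halts after at least $T$ and at most $O(Tw^{c_0})$ steps. If the program does not halt, neither does the machine.*
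2. *Once the machine has received both $0$ and $1$ as inputs, it never halts.*

## 3 Computing with Restarts

We first specify the solver, and then turn a sign machine into a CSP instance.

### 3.1 Constraint Satisfaction

An instance $P$ has an ordered list of variables with finite integer domains, and a list of constraints given as tables. A variable is *fixed* when its current domain is a singleton.

The solver is MAC with binary branching [Sabin and Freuder, 1994]. At each node it enforces generalized arc consistency by *revisions*. A revision removes from one variable all values that have no support in one constraint. If a domain becomes empty, the node is a *conflict*, and the weight of the revised constraint increases by one. Weights start at one and persist across runs. At any other node, either all variables are fixed and a solution is found, or the heuristic selects an unfixed variable $v$. In that case the solver explores the *positive decision* $v=a$ and then the *negative decision* $v\ne a$, where $a$ is the least remaining value.

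Our lower bounds hold for every order of revisions. For upper bounds, we assume that a fixed polynomial-time rule determines this order.

The heuristic `dom/wdeg` selects a variable that minimizes $|\mathtt{dom}(v)|/\mathtt{wdeg}(v)$. Here $\mathtt{wdeg}(v)$ is the total weight of the constraints that involve $v$ and another unfixed variable, and division by zero gives $\infty$. We write $h_1$ for the version that breaks ties in favor of the first variable in the list, and $h_0$ for the version that favors the last. By default, `dom/wdeg` means $h_1$.

The heuristic `lex` takes the first unfixed variable, `dom` takes the first one with a smallest domain, and `dom/ddeg` is $h_1$ with all weights frozen at one. These three are *memoryless*: their choice depends only on the current domains.

Under a restart scheme $\sigma$, run $t$ is interrupted at its $\sigma(t)$th conflict, unless the instance has been solved. Luby's scheme with unit $u$ is $u\cdot(1,1,2,1,1,2,4,\dots)$. Its first $2^i-1$ terms sum to $ui2^{i-1}$, and it satisfies

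$$\sigma(t)\le ut,\qquad \sum_{i\le t}\sigma(i)\le ut(1+\log t). \tag{1}$$

Throughout, $u\ge 9$ is a fixed integer. The experiments of Koriche *et al.* [2022] use $u=150$.

With *nogood recording* [Lecoutre *et al.*, 2007], the solver negates the last positive decision of the interrupted branch and drops the decisions after it. For each negative decision $v\neq a$ on the resulting branch, it then records the nogood formed by $v=a$ and all earlier positive decisions. A decision $v=a$ *holds* if $\mathtt{dom}(v)=\{a\}$. In later runs, the value named by a decision of a nogood is removed whenever all its other decisions hold. Nogoods carry no weight.

The *cost* of a heuristic is the total number of conflicts until the instance is solved. The next fact is presumably folklore.

**Proposition 2.** *With nogood recording, a memoryless heuristic has the same cost under every restart scheme as it has without restarts.*

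### 3.2 Weights as Registers, Nogoods as Memory

Fix a sign machine $\mathcal M$ and an integer $N\ge m+3$. We add $N$ *clock* counters, which will count the runs in the cyclic Gray code.

Each machine or clock counter $i$ is represented by a pair of variables $p_i,q_i$, and its value by $\mathtt{wdeg}(p_i)-\mathtt{wdeg}(q_i)$. The solver selects the heavier variable first and assigns it $0$, so the sign of the counter becomes visible to the constraints. One more pair $p_*,q_*$ has equal weighted degrees. It reveals the tie-breaking rule, which supplies the input bit.

**Variables.** The variables are arranged in six levels, shown in Table 1. A variable of level $\ell$ has domain $\{0,\dots,\Lambda^\ell-1\}$, where $\Lambda$ is chosen below. Those of levels 1 to 5 are the *control variables*.

| Level | Variables | Purpose |
|---|---|---|
| 1 | pairs of the address and request counters | select a memory cell |
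| 2 | $y$ | test and mark the cell |
| 3 | all other pairs | read the rest of the state |
| 4 | $z_1,\dots,z_N$ | make the subtree outlast the cutoff |
| 5 | $s$ | select the constraint that fails |
| 6 | auxiliary variables | evaluate a circuit and cause conflicts |

Table 1: The variables of the instance.

Let $\pi$ exchange $0$ and $1$ and fix every other integer. A *setting* is an assignment of the control variables in which $q=\pi(p)$ for every pair. The *bit* of a pair is $1$ if $p=0$, and $0$ otherwise. A setting thus spells a sign vector $x$, an input bit $\mu$, and the Gray code of a number $\kappa$ modulo $2^N$.

We divide the control variables into *groups*: each pair is a group, and every other control variable is a group by itself. Let $M$ be the least power of two with $M\ge 3N$. There are at most $M$ groups, and $M$ divides $2^N$ because $N\ge5$. After adding empty groups, we number the groups modulo $M$.

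**Traps.** A *trap* is a gadget that causes a conflict and thereby adds one to the weighted degree of each variable in its *target*. There are three kinds.

- The *memory trap* has target $\{p_{k+2}\}$.
- For each machine or clock counter $i$, the *instruction traps* $(i,+)$ and $(i,-)$ have targets $\{p_i\}$ and $\{q_i\}$, respectively.
- Each group is the target of a *neutral trap*, which has the number of that group.

A setting *springs* the memory trap if $x_{k+1}=1$ and $y\le1$. If $\delta(x,\mu)=$ `halt`, it springs no other trap. Otherwise, let $I_0,I_1$ be the two instructions $\delta(x,\mu)$, and let $I_2$ be the instruction that advances the clock from $\kappa$ to $\kappa+1$. The setting then springs exactly one other trap:

$$\begin{cases}\text{the instruction trap } I_{\lfloor s/2\rfloor} & \text{if } z_1=\dots=z_N=0 \text{ and } s\le5,\\ \text{the neutral trap } (\kappa+s)\bmod M & \text{otherwise.}\end{cases}$$

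**Constraints.** A polynomial-size circuit of fan-in two computes which traps are sprung. Its inputs are the bits of the pairs, the tests $y\le1$, $z_j=0$ and $s\le5$, and the $\log M$ low-order bits of $s$. Its output for the memory trap is the conjunction of the two relevant inputs.

Each input and each gate becomes an auxiliary variable, whose parity is its truth value. One constraint per input or gate prescribes this parity. For the bit of a pair, the constraint involves both $p$ and $q$, and it also imposes $q=\pi(p)$.

A trap with output gate $o$ receives a private auxiliary variable $r$ and two constraints:

$$\text{“}o\text{ is even or }r\text{ is even”},\qquad\text{“}o\text{ is even or }r\text{ is odd”}.$$

The scope of each consists of $o$, $r$ and the target.

Finally, we link pair variables to fresh auxiliary variables by always-true binary constraints. We do this so that $q_i$ occurs in exactly one more constraint than $p_i$ for every counter $i$, while $p_*$ and $q_*$ occur equally often. The total number $C$ of constraints does not depend on $\Lambda$. We let $\Lambda$ be the least power of two with

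$$\Lambda>2(C+9M^2). \tag{2}$$

**Order.** For a parameter $R\in\{0,\dots,N\}$, the variables are listed as follows: $z_{R+1},\dots,z_N$; then $q_i,p_i$ for each counter; then $y,p_*,q_*$; then $z_1,\dots,z_R,s$; and then the auxiliary variables. The parameter $R$ serves only to tune the cost of `lex`.

The resulting instance $P(\mathcal M,N,R)$ has arity at most four. It can be written out in time polynomial in $N$ and the size of $\mathcal M$.

**Proposition 3.** *Run the solver on $P(\mathcal M,N,R)$, using $h_{\mu_t}$ in run $t$, with weights common to $h_0$ and $h_1$. Suppose that $9\le\sigma(t)\le4^N$ for all $t\le\tau$, and that either*

- *nogoods are recorded and $\tau\le2^N$, or*
- *nogoods are not recorded and $\mathcal M$ is local.*

*Then, for every $t\le\tau$, the solver terminates in run $t$ if and only if $\mathcal M$ halts at step $t$ on the inputs $\mu_1,\mu_2,\dots$ In that case, it returns a solution.*

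## 4 Best Heuristic Identification

A *selector* is a deterministic algorithm that receives an instance and names a heuristic. It may compute features, sample search trees or run the solver, provided that this work counts toward its running time. Time is measured on a random access machine with logarithmic cost [Cook and Reckhow, 1973].

### 4.1 Main Result

Because the simulation has little overhead, the solver can work out what a selector would answer and then contradict it.

**Proposition 4.** *Consider Luby's scheme with nogood recording. There is a constant $c$ with the following property. Let $T(n)$ be $2^n$, or $n^a$ for a fixed integer $a\geq1$. Then there are instances $P_{n,j}$, $j\in[n]$, each constructible in time $O(n^c)$, such that:*

1. *For all large $n$, each $P_{n,j}$ is satisfiable. One of $h_0,h_1$ has cost at most $n^cT(n)$ on it, and the other has cost at least $2^{n^2}$.*
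2. *For every selector and all large $n$, the selector names the better heuristic within time $T(n)$ on at most $(n+\sqrt n)/2$ of these $n$ instances.*
3. *For all large $n$, every policy that alternates between $h_0$ and $h_1$ at restarts, with common weights, has cost at least $2^{n^2}$ if it uses the worse heuristic in one of its first $T(n)$ runs.*

For $T=2^n$, a race between two independent solvers finds the winner within $T\,\mathrm{polylog}(T)$ conflicts, whereas time $T$ gives no constant advantage over guessing. In this sense, racing is optimal up to a polylogarithmic factor. For $T=n^a$, we see that every polynomial-time selector incurs exponential cost on some instances that the virtual best solver handles in polynomial time.

The third item concerns bandit algorithms. Methods such as UCB, or the tournament of Koriche *et al.* [2022] with one play per run, start by trying every arm. When the arms share their weights, this exploration alone can turn a polynomial cost into an exponential one. The convergence results of that paper are not affected, since they concern rewards supplied by an oblivious environment.

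### 4.2 Comparison with Memoryless Heuristics

Intractability does not require two adaptive heuristics. Let $H$ be a pool that consists of `lex`, `dom/wdeg`, and any subset of $\{$`dom`, `dom/ddeg`$\}$.

**Proposition 5.** *Under Luby's scheme:*

1. *Deciding whether `dom/wdeg` has the least cost in $H$ is EXP-complete with nogood recording, and PSPACE-complete without it. For some $\alpha>0$, hardness holds on satisfiable instances $P$ on which the best heuristic beats all others by a factor of at least $2^{|P|^\alpha}$.*
2. *With nogood recording, for each rational $\varepsilon\in(0,1)$, there are polynomial-time constructible instances $P_{n,j}$ that satisfy item 2 of Proposition 4 for the pool $H$ and $T(n)=2^n$. For large $n$, their best heuristic has cost at most $2^{(1+\varepsilon)n}n^{O(1)}$ and beats all others by a factor of at least $2^{\varepsilon n}$.*

The first item also limits selectors that are not deterministic algorithms. With nogood recording, a randomized polynomial-time method that is right with probability $2/3$ on every instance would give EXP $=$ BPP. A correct family of polynomial-size circuits, however expensive to train, would give EXP $\subseteq$ P/poly.

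### 4.3 Other Restart Schemes

The complexity of identification depends on the restart scheme.

**Proposition 6.**

1. *Under a geometric scheme $\sigma(t)=\lceil u\rho^{t-1}\rceil$ with rational $\rho>1$, the best heuristic in $H\cup\{h_0\}$ can be found in polynomial space, with or without nogood recording.*
2. *Under the constant scheme $\sigma(t)=u$ without nogood recording, it is undecidable whether `dom/wdeg` terminates on a given instance. Moreover, no selector that always answers can name the terminating heuristic whenever exactly one of $h_0,h_1$ terminates.*

The cost of a memoryless heuristic is computable in polynomial space as well, by Proposition 2. So, unless PSPACE $=$ EXP, the EXP-hardness in Proposition 5 disappears if we remove the weights, remove the nogoods, or make the restarts geometric.

## 5 Conclusion

We have shown that MAC with `dom/wdeg`, Luby restarts and nogood recording is an efficient general-purpose computer. As a consequence, the best heuristic cannot always be identified deterministically in time much smaller than its number of conflicts. Any guarantee that a cheap deterministic selector approaches the virtual best solver must therefore restrict the instances or change the solver.

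Several questions remain. We do not know whether identification is PSPACE-hard under geometric restarts, or whether our results extend to binary constraints. The construction also relies on weights that never decay and that benefit every variable in a scope. Heuristics such as `chs` and `cacd`, which perform best in the pool of Koriche *et al.* [2022], would need different gadgets.

## References

[Boussemart *et al.*, 2004] F. Boussemart, F. Hemery, C. Lecoutre, and L. Sais. Boosting systematic search by weighting constraints. In *Proc. of ECAI'04*, 2004.

[Cook and Reckhow, 1973] S. A. Cook and R. A. Reckhow. Time bounded random access machines. *J. Comput. Syst. Sci.*, 7(4), 1973.

[Disser and Skutella, 2015] Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. In *Proc. of SODA'15*, 2015.

[Fearnley and Savani, 2015] J. Fearnley and R. Savani. The complexity of the simplex method. In *Proc. of STOC'15*, 2015.

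[Gläser and Pfetsch, 2021] M. Gläser and M. E. Pfetsch. On the complexity of finding shortest variable disjunction branch-and-bound proofs. Preprint, Optimization Online.

[Goldmann *et al.*, 1994] M. Goldmann, P. Grape, and J. Håstad. On average time hierarchies. *Inf. Process. Lett.*, 49(1), 1994.

[Guo, 2003] H. Guo. *Algorithm Selection for Sorting and Probabilistic Inference: A Machine Learning-Based Approach*. PhD thesis, Kansas State University, 2003.

[Kilby *et al.*, 2006] P. Kilby, J. Slaney, S. Thiébaux, and T. Walsh. Estimating search tree size. In *Proc. of AAAI'06*, 2006.

[Knuth, 1975] D. E. Knuth. Estimating the efficiency of backtrack programs. *Math. Comp.*, 29(129), 1975.

[Koriche *et al.*, 2022] F. Koriche, C. Lecoutre, A. Paparrizou, and H. Wattez. Best heuristic identification for constraint satisfaction. In *Proc. of IJCAI'22*, 2022.

[Kotthoff, 2012] L. Kotthoff. Algorithm selection for combinatorial search problems: A survey. arXiv:1210.7959, 2012.

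[Lecoutre *et al.*, 2007] C. Lecoutre, L. Sais, S. Tabary, and V. Vidal. Recording and minimizing nogoods from restarts. *JSAT*, 1, 2007.

[Liberatore, 2000] P. Liberatore. On the complexity of choosing the branching literal in DPLL. *Artif. Intell.*, 116, 2000.

[Lobjois and Lemaître, 1998] L. Lobjois and M. Lemaître. Branch and bound algorithm selection by performance prediction. In *Proc. of AAAI'98*, 1998.

[Luby *et al.*, 1993] M. Luby, A. Sinclair, and D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Inf. Process. Lett.*, 47(4), 1993.

[Minsky, 1967] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[Sabin and Freuder, 1994] D. Sabin and E. C. Freuder. Contradicting conventional wisdom in constraint satisfaction. In *Proc. of CP'94*, 1994.

[Sarnak and Tarjan, 1986] N. Sarnak and R. E. Tarjan. Planar point location using persistent search trees. *Commun. ACM*, 29(7), 1986.

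[Stockmeyer, 1985] L. Stockmeyer. On approximation algorithms for #P. *SIAM J. Comput.*, 14(4), 1985.

[Vinyals, 2020] M. Vinyals. Hard examples for common variable decision heuristics. In *Proc. of AAAI'20*, 2020.

[Wilber, 1983] R. E. Wilber. Randomness and the density of hard problems. In *Proc. of FOCS'83*, 1983.

## A Proofs

### A.1 Proof of Proposition 1

**Iterating a circuit.** Consider a process whose configuration is an $\ell$-bit string $A$, initially zero. It stops if $A$ is final. Otherwise it *probes* an address $a(A)$, receives $f=1$ if this address was never probed before and $f=0$ if it was, and moves to $F(A,f,\mu)$. The test for finality and the maps $a$ and $F$ are given by circuits.

We simulate the process with two copies of the configuration, as in [Fearnley and Savani, 2015]. The sign machine has counters for the address $X$, the request $e$, the reply $f$, two blocks $A$ and $B$, and a phase $\varphi$. These counters stay in $\{-1,1\}$, so we identify them with their signs, and one instruction flips one of them. The first instruction of each step is chosen as follows.

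1. If $\varphi=0$ and $e=0$, halt if $A$ is final. Otherwise flip the first bit where $X$ differs from $a(A)$, or flip $e$ if there is none.
2. If $\varphi=0$ and $e=1$, flip the first bit where $B$ differs from $F(A,f,\mu)$, or flip $\varphi$ if there is none.
3. If $\varphi=1$, flip the first bit where $(e,f,A)$ differs from $(0,0,B)$, or flip $\varphi$ if there is none.

When $e$ is raised we have $f=0$, and $X$ does not change while $e=1$. Hence Algorithm 1 raises $f$ exactly when the address is new. On a constant input, one cycle through the three rules performs one move of the process in $O(k+\ell)$ steps.

If $F$ ignores $f$, we can leave $X,e,f$ untouched and apply rule 2 whenever $\varphi=0$ and $A$ is not final. This gives a local machine.

We add two counters $g_0,g_1$, and let the second instruction of each step be $(g_\mu,+)$. If $g_{1-\mu}$ is positive, the three rules are overridden and the first instruction is also $(g_\mu,+)$. This has no effect on constant inputs, and it ensures item 2.

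**Simulating the memory.** A *record* is a string of $O(w)$ bits with a fresh identifier $j\ge1$ of $O(w)$ bits. We write it by probing the address $(j,i)$ for each position $i$ that holds a one. We read it by probing all its addresses, since the ones are those that are no longer new. A record can therefore be read once.

We store the RAM memory as a binary trie of depth $w$. An inner node is a record with the identifiers of its children, and a leaf is a record with a word. Identifier $0$ denotes an all-zero subtrie, and the identifier of the root is kept in $A$.

To access a word, the process reads the records on its path into $A$. It then writes fresh copies of them from the leaf to the root, changing the leaf if necessary. This is path copying [Sarnak and Tarjan, 1986]. Afterwards, no record that has been read is reachable from the root, so no record is read twice.

Moves that need no memory probe the dummy address $(0,0)$. After $2^w$ RAM steps the process idles forever, so identifiers never run out. Each RAM step takes between $1$ and $O(w^2)$ moves, configurations have $O(w^2)$ bits, and the circuits have size polynomial in $w$, with a degree independent of the program. The initial register contents are built into the circuits. This proves item 1. ∎

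### A.2 Proof of Proposition 2

Let $\mathcal T$ be the tree explored without restarts. For a node $v$, let $D(v)$ be its domains after propagation, and let $\mathrm{pos}(v)$ be the positive decisions that lead to it. We maintain the following invariant at each restart.

- The conflicts met so far are the first conflicts of $\mathcal T$, each met once. Let $v^*$ be the next node in depth-first order, and let $B$ be the path to it.
- Every recorded nogood is $\mathrm{pos}(v')$ for a positive child $v'$ whose whole subtree precedes $v^*$.
- The nogood of every negative decision on $B$ has been recorded.

Call a node $v$ *active* if it is $v^*$, comes after $v^*$, or lies on $B$ and is left by $B$ through its positive child. We claim that no recorded nogood $\mathrm{pos}(v')$ removes a value from $D(v)$ when $v$ is active and is not a conflict.

If $v'$ precedes $v$, then the paths to $v'$ and $v$ separate at a positive decision and its negation. That decision of the nogood is false in $D(v)$. Otherwise, $v$ lies on $B$ and $v'$ lies strictly below its positive child. The nogood then has decisions on two variables that are unfixed in $D(v)$. This proves the claim.

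In the next run, the nogoods enforce each negative decision of $B$ as soon as the earlier positive decisions have been taken. By the claim, they remove nothing else. The heuristic thus sees the same domains as in $\mathcal T$ and repeats the positive decisions of $B$. It reaches $v^*$ with no earlier conflict, and continues as in $\mathcal T$. Its branches have the same positive decisions as those of $\mathcal T$, and they omit only negative decisions whose nogoods are already recorded. Hence the invariant is preserved. ∎

### A.3 Proof of Proposition 3

A *box* is a choice of nonempty domains for the control variables such that $\mathtt{dom}(q)=\pi(\mathtt{dom}(p))$ for every pair. A trap is *forced* if every setting in the box springs it. We say that a node *has box* $\beta$ if its decisions involve only control variables, and closing them under the relations $q=\pi(p)$ and the recorded nogoods gives $\beta$.

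**Lemma 1.** *Consider a node with box $\beta$, and any order of revisions.*

1. *If no trap is forced, there is no conflict. The control domains become $\beta$, and each auxiliary variable keeps at least half of its initial values.*
2. *Suppose that exactly one trap is forced, and that the circuit inputs feeding its output are constant on $\beta$. Then there is a conflict, and it is charged to a constraint of that trap.*

*Proof.* Extend $\beta$ to domains $\bar\beta$ for all variables. An input or gate receives all values of each parity that it takes in some setting of $\beta$. The other auxiliary variables receive their full domains.

Every value in $\bar\beta$ is supported within $\bar\beta$ in every circuit constraint, by evaluating the circuit on a suitable setting. The same holds for the constraints of a trap that is not forced. Indeed, an even value of $o$ supports all values of $r$ and of the target, and an odd value of $o$ is supported by a value of $r$ of the required parity. Nogoods remove nothing from $\beta$. So, if no trap is forced, no value of $\bar\beta$ is ever removed. This proves item 1.

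For item 2, the parent node, if there is one, was not a conflict. In all our applications it falls under item 1, and its box contains $\beta$, so propagation starts from domains that contain $\bar\beta$. More generally, the following argument applies to all revisions made along the branch.

Let $o$ and $r$ belong to the forced trap. The variable $r$ occurs only in the two constraints of this trap, and it loses values only after $o$ has lost all its even values. Consider the first removal of a value of $\bar\beta$ from a variable other than $r$. It must be due to one of these two constraints. If it removes a target value, the constraint has no valid tuple. If it removes an odd value of $o$, then $r$ has lost the required parity, so $o$ has no even value, and again there is no valid tuple. In both cases the revision empties a domain. Hence no other constraint or nogood can cause a conflict.

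Finally, a conflict must occur. Otherwise, propagation from the constant inputs would make $o$ odd, and $r$ would have to be both even and odd. ∎

Two settings that differ only in $s$, and give it its two largest values, spring no common instruction trap or neutral trap. Therefore:

> (∗) While the domain of $s$ contains its two largest values, only the memory trap can be forced.

**The invariant.** We show by induction that the following statements hold at the start of run $t$.

- **(I1)** For each machine counter $i$, $\mathtt{wdeg}(p_i)-\mathtt{wdeg}(q_i)$ is the value of $d_i$ before step $t$. For the clock counters, these differences are $\pm1$ and spell the Gray code of $t-1$ modulo $2^N$. For $p_*,q_*$, the difference is zero.
- **(I2)** For each marked address there are two *memory nogoods*. They consist of the level-1 decisions that spell this address and the request bit $1$, together with $y=0$ and $y=1$, respectively. Every other nogood contains the clock decisions of an earlier run and a decision of level 4 or 5.
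- **(I3)** Each earlier run $i$ had at most eight conflicts in memory or instruction traps. These were followed by $n_i\ge1$ conflicts in the neutral traps $i+5,i+6,\dots$ modulo $M$.

The statements hold for $t=1$. Note that every constraint contains an auxiliary variable. So, as long as item 1 of Lemma 1 applies, all constraints on a control variable count toward its weighted degree.

**The levels are respected.** Consider a moment of run $t$ at which the conflicts of this run form a prefix of the pattern in (I3), with $n_t\ge0$ neutral conflicts. Let $W$ be the total number of conflicts so far, and let $b$ be the least number of conflicts charged to any neutral trap.

The first neutral conflicts of successive runs visit the groups cyclically, so $b\ge\lfloor(t-1)/M\rfloor$, that is, $t\le M(b+1)$. The neutral conflicts within a run also visit them cyclically, so $b\ge\sum_{i\le t}\lfloor n_i/M\rfloor$. It follows that

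$$W\le\sum_{i\le t}(n_i+8)\le Mb+(M+7)t\le9M^2(b+1).$$

By (2), every weighted degree is at most $C+W<\Lambda(b+1)/2$. Every control variable has weighted degree at least $b+1$, because of its neutral trap.

A control variable of level $\ell$ therefore has ratio at most $\Lambda^\ell/(b+1)$. A variable of higher level that retains half of its values has a strictly larger ratio. At each node described below, all variables above the lowest level that has an unfixed variable do retain half of their values. So the heuristic always selects from that lowest level.

**Only the intended nogoods act.** While some level-1 pair is unfixed, a memory nogood has two decisions that do not hold, one on that pair and one on $y$. Once level 1 is fixed, the nogood either has a false decision, or it matches the current address and request bit and removes its value of $y$.

Any other nogood contains a clock decision that disagrees with the clock of run $t$, because $t\le2^N$. This decision never holds, and it is false once level 3 is fixed. Until then, the decision of level 4 or 5 does not hold either. Such a nogood thus removes nothing.

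We can now follow run $t$.

**Level 1.** The two variables of an unfixed pair have equal domains, so the heavier one is selected first. The decision is $p_i=0$ if $d_i>0$, and $q_i=0$ otherwise. It fixes the pair and gives it the bit $x_i$. By (∗) and Lemma 1 there is no conflict, since $y$ can still exceed $1$.

**Level 2.** There are three cases.

- If the request bit is $0$, the solver takes $y=0$ without conflict.
- If the request bit is $1$ and the address is marked, the nogoods have removed $0$ and $1$. The solver takes $y=2$ without conflict.
- If the request bit is $1$ and the address is unmarked, then $y=0$ and $y=1$ each force the memory trap and no other. They give two conflicts in this trap, after which the solver takes $y=2$.

In the third case, the difference for the reply counter grows by $2$. The decisions $y\ne0$ and $y\ne1$ stay on the branch, and the positive decisions before them are exactly those of level 1.

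**Level 3.** As at level 1, the remaining counters are read without conflict, including the updated reply counter. The variables $p_*$ and $q_*$ have equal ratios, so $h_1$ selects $p_*$ and $h_0$ selects $q_*$. The input bit is therefore $\mu_t$. The pairs now spell the arguments on which Algorithm 1 evaluates $\delta$ at step $t$, together with $\kappa\equiv t-1$.

**Levels 4 and 5, halting case.** If $\delta$ returns `halt`, no setting of the current box springs a trap. The solver fixes the $z_j$ and $s$ without conflict. Propagation then determines the parity of every gate, and all trap outputs are even. Every assignment within the remaining domains is a solution, and the solver finds one.

**Levels 4 and 5, other case.** The solver fixes all the $z_j$ and then tries $s=0,1,\dots,\Lambda^5-1$. By Lemma 1 and (∗), each value of $s$ causes exactly one conflict, in the trap sprung by that setting. The last value does so when the preceding one is refuted. The solver then backtracks into level 4, fixes the $z_j$ in a new way, and makes another pass over $s$. Only the first pass has all $z_j=0$.

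Exhausting this subtree would take $\Lambda^{4N+5}>4^N$ conflicts. So the run is interrupted inside it, and the last positive decision on the branch has level 4 or 5.

The first six conflicts of the subtree fall twice each in $I_0$, $I_1$ and $I_2$. They execute the two machine instructions and advance the clock. The later conflicts fall in the neutral traps $t+5,t+6,\dots$ modulo $M$, since $M$ divides both $\Lambda^5$ and $2^N$. Neutral conflicts change no difference between paired variables. As $\sigma(t)\ge9$, all six instruction conflicts and at least one neutral conflict take place. This gives (I1) and (I3) for run $t+1$.

At the restart, the decisions $y\ne0$ and $y\ne1$, if present, yield the two memory nogoods of the newly marked address. Every other negative decision has level 4 or 5 and follows all the clock decisions. This gives (I2).

If $\mathcal M$ is local and no nogoods are recorded, only the first case of level 2 occurs, and (I2) holds trivially. The bound $t\le2^N$ was used only for nogoods, so the induction continues up to any $\tau$. ∎

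### A.4 Proof of Proposition 4

We apply Proposition 1 with $w=2n$, followed by the construction of Section 3.2 with $N=\max(n^2,m+3)$. For a fixed RAM program and any $R$, this takes time $O(n^{c_1-1})$, where $c_1\ge2$ does not depend on the program.

**Hard labels.** We use diagonalization in the style of average-case time hierarchies [Wilber, 1983; Goldmann *et al.*, 1994]. Enumerate all deterministic programs. For each $j\in[n]$, run the first $\lfloor\frac12\log n\rfloor$ programs on $(1^n,j)$ for time $n^{c_1}T(n)$. Record their output bits, using $0$ when there is none. The resulting vectors divide $[n]$ into at most $\sqrt n$ classes. Within each class, assign the labels $\lambda_{n,j}=0,1,0,1,\dots$ in increasing order of $j$.

Each of these programs has a constant recorded bit on each class. On a class of size $q$, this bit equals at most $(q+1)/2$ of the labels. So every fixed program, for all large $n$, outputs $\lambda_{n,j}$ within time $n^{c_1}T(n)$ for at most $(n+\sqrt n)/2$ indices $j$.

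**The instances.** By standard universal simulation, a word RAM with $w=2n$ computes $\lambda_{n,j}$ in $T(n)n^{O(1)}$ steps, which is at most $2^w$ for large $n$. The exponent does not depend on $T$. Consider the program that idles for $T(n)$ steps, computes $\lambda_{n,j}$, halts if $\mu=\lambda_{n,j}$, and loops otherwise. Let $\mathcal M_{n,j}$ be its sign machine, and set $P_{n,j}=P(\mathcal M_{n,j},N,0)$. By (1), Proposition 3 applies with $\tau=2^N$ for large $n$.

On the constant input $\lambda_{n,j}$, the machine halts within $T(n)n^{O(1)}$ steps. By (1), the corresponding heuristic finds a solution at cost $T(n)n^{O(1)}$. On the opposite input, the machine never halts, so the solver completes at least $2^N\ge2^{n^2}$ unsuccessful runs. This proves item 1 for a suitable $c$.

Given a selector, consider the program that builds $P_{n,j}$ from $(1^n,j)$ and runs the selector on it. If the selector answers within time $T(n)$, this program gives the same answer within time $O(n^{c_1-1}+nT(n))$. For large $n$, that is at most $n^{c_1}T(n)$. Item 2 follows from the choice of the labels.

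For item 3, the machine never halts on the constant wrong input, does not halt before step $T(n)$ on the constant right input, and never halts once it has received both inputs. Under the stated policy it therefore never halts, and Proposition 3 gives $2^N$ unsuccessful runs. ∎

### A.5 Proof of Proposition 5

**Upper bounds.** Let $Z$ be the product of the domain sizes. A run has at most $Z$ conflicts, since its leaves describe disjoint nonempty sets of assignments. Luby's scheme reaches a cutoff larger than $Z$ within $4Z$ runs. Hence the numbers of runs, nodes and nogoods are at most exponential in $|P|$, and the solver can be simulated in exponential time. Without nogoods, it suffices to store one branch, the weights and a few counters, all of polynomial length.

**Cost of the memoryless heuristics.** Suppose that $\delta(\mathbf 0,1)\ne$ `halt`, and that $\delta(x,0)=$ `halt` for all $x$. We first consider search without restarts, and apply Lemma 1 with no nogoods.

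The heuristic `lex` assigns $0$ to $z_{R+1},\dots,z_N$, to every $q_i$, to $y$ and to $p_*$. This spells $x=\mathbf 0$ and $\mu=1$. It then meets one conflict for each assignment of $z_1,\dots,z_R,s$, which makes

$$L=\Lambda^{4R+5}$$

conflicts in all. Next it takes $p_*\ne0$. From then on $\mu=0$, no trap is sprung, and it reaches a solution without conflict. In particular, the instance is satisfiable.

With restarts and nogoods, the cost of `lex` is $L$ by Proposition 2. Without nogoods, each run repeats the same search until a cutoff exceeds $L$. By (1), the cost then lies between $L$ and $O(L\log L)$.

The heuristics `dom` and `dom/ddeg` respect the levels, because all degrees are at most $C<\Lambda/2$ and control variables have positive degree. They select $q_i$ before $p_i$, and $p_*$ before $q_*$. They too spell $x=\mathbf 0$ and $\mu=1$, and then have to exhaust a subtree with $\Lambda^{4N+5}$ conflicts. Their cost is thus at least $2^N$, with or without nogoods.

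**The reduction.** Let $\mathcal M$ be a sign machine of size polynomial in $n$ with $\delta(\mathbf 0,1)\neq$ `halt`. Suppose that, on the constant input $1$, it either halts within a known number $\theta\le2^{O(n)}$ of steps or never halts. If nogoods are not recorded, suppose also that it is local. Redefine $\delta(x,0)=$ `halt`, which does not affect the input $1$.

Put $N=\max(n^2,m+3)$ and $U=u\theta(1+\lceil\log\theta\rceil)$. Given a gap $1\le G\le2^n$, choose the least $R$ with $L\ge GU$. For large $n$, we have $R\le N$ and $L\le\Lambda^5GU=2^{O(n)}$. Proposition 3 now gives two cases.

- If $\mathcal M$ halts, `dom/wdeg` has cost at most $U$, and every other heuristic in $H$ has cost at least $GU$.
- If $\mathcal M$ does not halt, `lex` has cost $2^{O(n)}$, and every other heuristic in $H$ has cost at least $2^{n^2}$.

For large $n$, the best heuristic wins by a factor of at least $G$ in both cases.

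**Item 1.** By padding, some EXP-complete language is decided in $2^n$ steps by a word RAM with $w=2n$ that receives its $n$-bit input in a register. Make the program loop when it rejects, and apply Proposition 1 and the reduction with $G=2^n$.

Similarly, some PSPACE-complete language is decided by a Turing machine in linear space. Make it loop when it rejects. Its configurations have $O(n)$ bits, so the local machine of Section A.1 simulates it, and the reduction applies without nogoods. In both cases $|P|$ is polynomial in $n$, so $G\ge2^{|P|^\alpha}$ for a suitable $\alpha>0$.

**Item 2.** Apply the reduction to the machines $\mathcal M_{n,j}$ of Section A.4, with $T(n)=2^n$ and $G=2^{\lceil\varepsilon n\rceil}$. The best heuristic is `dom/wdeg` if $\lambda_{n,j}=1$, and `lex` otherwise. Its cost is at most $\Lambda^5GU\le2^{(1+\varepsilon)n}n^{O(1)}$. Read the answer `dom/wdeg` as $1$ and any other answer as $0$. The argument for item 2 of Proposition 4 then applies unchanged. ∎

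### A.6 Proof of Proposition 6

**Item 1.** A geometric cutoff exceeds $Z$ after polynomially many runs. A branch has polynomial length, so each run records polynomially many nogoods. The whole state of the solver therefore fits in polynomial space.

**Item 2.** We simulate a two-counter program [Minsky, 1967] by a local sign machine. A program counter with value $v\ge0$ is stored in a machine counter with value $2v-1$, whose sign provides the zero test. The control state is stored in the block $A$ of Section A.1.

While $\varphi=0$, the machine halts if $A$ is final. Otherwise it writes the next control state into $B$, one bit at a time, as a function of $A$, the two zero tests and $\mu$. In the step that raises $\varphi$, its second instruction performs the increment or decrement of the program, if there is one. While $\varphi=1$, it copies $B$ into $A$ and then lowers $\varphi$. Every unused instruction increments a spare counter.

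Choose $N\ge m+3$ with $4^N\ge u$. Proposition 3 applies for every $\tau$, so $h_\mu$ terminates on the resulting instance if and only if the program halts with input bit $\mu$. Halting of two-counter programs started from zero is undecidable, which proves the first claim.

For the second claim, take a two-counter program that may halt with output $0$ or $1$. Modify it to halt if its output equals $\mu$, and to loop otherwise. If the original program outputs $\lambda$, then $h_\lambda$ is the only one of $h_0,h_1$ that terminates. A selector as in the statement would thus be a total computable function that separates the programs with output $0$ from those with output $1$. These two sets are recursively inseparable, so no such selector exists. ∎
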